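# Bracketing Algebraic Classifiers under Arbitrary Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bracket of a classifier is a predictor that may defer but never errs. Finite VC dimension does not control how many brackets a class needs. We show that for classifiers computed by arithmetic and comparisons, brackets nevertheless obey essentially the classical VC bounds, under every measure. A class with $W$ real parameters, defined by $s$ polynomial tests of degree $\Delta$, has bracketing entropy $O(W\log(Ws\Delta/\varepsilon))$, and this order is optimal in all four quantities. For ReLU networks of depth $L$ the entropy is $O(WL\log(W/\varepsilon))$, with no assumption on weights, inputs or margins. The proof is a new cutting lemma for real algebraic hypersurfaces.

We also determine, up to a logarithm in the exponent, how much of the input a class of given VC dimension can certify for halfspaces. Finally, we answer negatively the question of Gangrade, Acar and Saligrama on budget learning maximum classes.

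## 1 Introduction

Suppose a device answers queries on behalf of a large classifier $g$. It may pass a query on, but any answer it gives must agree with $g$. Gangrade, Acar and Saligrama [GAS20] model such a device as a *bracket*: a pair $h^-\le g\le h^+$ that answers wherever $h^-=h^+$. Their central theoretical question is which classes can be bracketed well by simple ones. They treat regular classes and three examples, and leave open the case of models used in practice.

The obstacle is exactness. If errors on an $\varepsilon$ fraction of inputs are allowed, a class of VC dimension $D$ can be replaced by $(C/\varepsilon)^D$ representatives under any measure [Hau95]. If the device must also know *where* it might be wrong, no bound in terms of $D$ exists. The lines of finite projective planes are a counterexample (see [vH13]). Rounding the weights of a model does not help, since an arbitrary measure may sit arbitrarily close to the decision boundaries.

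We show that this obstacle disappears for models built from real arithmetic.

#### Our Contributions

Our main result (Theorem 1) bounds the bracketing numbers of every class defined by polynomial tests on its parameters, uniformly in the measure. A lower bound (Theorem 3) shows that the entropy has the right order. In particular, given a codebook that depends only on the measure and the architecture, a ReLU network of depth $L$ can be stored in $O(L\log(W/\varepsilon))$ bits per weight so that the stored copy never errs and defers with probability at most $\varepsilon$.

We then measure simplicity by VC dimension, as [GAS20] do. If the local class may depend on the measure, dimension $d$ suffices to certify a $2^{-O(1+D/d)}$ fraction of inputs, where $D$ is the bracketing entropy. For halfspaces this exponential decay is necessary (Theorem 5).

If the local class may not depend on the measure, there are maximum classes for which saving even one dimension is impossible (Theorem 6). We also remove the square root from the general lower bound of [GAS20], as they suggested should be possible.

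All of our results concern existence. We make no claim of computational efficiency.

#### Related Work

*Uniform brackets.* VC classes have finite bracketing numbers under each fixed measure [AN10]. Braverman, Kol, Moran and Saxena [BKMS21] gave the uniform bound $(W/\varepsilon)^{O(W)}$ for halfspaces, which is the closest predecessor of Theorem 1. Uniform brackets were developed further in [HRS20, DGM22]. Montasser [Mon26] uses them, for halfspaces and feedforward networks, in online learning with abstention. Linearisation extends the halfspace bound to tests of degree $\Delta$, but replaces $W$ by $\binom{W+\Delta}{\Delta}$.

*Cuttings and polynomial partitions.* Bracketing an algebraic class amounts to cutting parameter space into pieces that are each crossed by few hypersurfaces [CF90, CEGS91]. Polynomial partitioning [GK15, Gut15] gives the right exponent in fixed dimension, and Tidor and Yu [TY24] obtain partitions with $O_W((\Delta/\varepsilon)^W)$ parts. For fixed $W$ this is better than our count by a polylogarithmic factor. However, the usual crossing estimate loses a factor exponential in $W$, which leads to entropy at least quadratic in $W$. Here $W$ is the size of the model, so this dependence is the main issue.

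*VC bounds.* Our results are the bracketing counterparts of those of Warren [War68], Goldberg and Jerrum [GJ95], and Bartlett, Harvey, Liaw and Mehrabian [BHLM19].

*Techniques.* We use no ham sandwich theorem. We rescale a space of polynomials in the manner of Barthe and Forster [Bar98, For02], in the version for subspaces familiar from Brascamp–Lieb theory [BCCT08]. The interpolation lattice of Chung and Yao [CY77] shows that a rescaling exists. A random hyperplane tessellation (cf. [PV14]) then gives the partition.

## 2 Definitions and Formulations

Classifiers are $\{0,1\}$-valued functions on a probability space $(\mathcal X,\mu)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Brackets and Budgets

We follow [GAS20]. For $h^-\le h^+$, the bracket $[h^-,h^+]$ consists of all $g$ with $h^-\le g\le h^+$ $\mu$-almost surely. Its *size* is $\mu(h^-\ne h^+)$. On a countable domain, containment can be made pointwise by deferring on null points.

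The *bracketing number* $N_{[\,]}(\varepsilon,\mathcal G,\mu)$ is the least number of brackets of size at most $\varepsilon$ that cover $\mathcal G$. Its logarithm is the *bracketing entropy*.

The *budget* $\mathsf B(g,\mu,\mathcal H)$ is the infimal size of a bracket that contains $g$ and has both endpoints in $\mathcal H$. For a set of pairs $(g,\mu)$ we take the supremum. We write $\mathcal M$ for the set of all probability measures on $\mathcal X$.

### 2.2 Algebraic Classes

**Definition.** A class $\mathcal G=\{g_\theta:\theta\in\mathbb R^W\}$ is *$(W,s,\Delta,L)$-algebraic* if $g_\theta(x)$ is determined by $L$ rounds of tests. Each round reveals the signs, in $\{-,0,+\}$, of $s$ polynomials in $\theta$ of degree at most $\Delta$. The polynomials and the final output may depend arbitrarily on $x$ and on the outcomes of earlier rounds.

All four parameters are positive integers. We assume only that, for each $\theta$, the outcomes and the output are measurable in $x$.

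## 3 Bracketing Numbers

### 3.1 The Upper Bound

**Theorem 1.** *Let $\mathcal G$ be $(W,s,\Delta,L)$-algebraic, let $0<\varepsilon\le 1/2$, and put $u=WLs\Delta/\varepsilon$. For every probability measure $\mu$,*
$$N_{[\,]}(\varepsilon,\mathcal G,\mu)\le (Cu\log u)^{WL}.$$

The theorem rests on a geometric statement. Say that a polynomial *crosses* a set if its sign, in $\{-,0,+\}$, is not constant there.

**Lemma 2 (Cutting lemma).** *Let $\Theta\subset\mathbb R^W$ be finite, and let $\pi$ be a finitely supported probability measure on polynomials of degree at most $\Delta$. Let $0<\varepsilon\le1/2$ and $u=W\Delta/\varepsilon$. Then $\Theta$ can be partitioned into at most $(Cu\log u)^W$ parts, each of which is crossed by $q\sim\pi$ with probability at most $\varepsilon$.*

The proofs are in Appx. A.1 and A.2. The idea is to map each $\theta$ to its evaluation functional on polynomials of degree about $u$. A hypersurface then lands inside a subspace of small relative dimension. After a perturbation, we find an inner product in which *every* direction is far from most of these subspaces. A connected set whose image has small angular diameter therefore misses most of the hypersurfaces. A few random polynomials cut $\mathbb R^W$ into such sets.

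### 3.2 The Lower Bound

**Theorem 3.** *For all $W,s,\Delta$ there are a $(W,s,\Delta,1)$-algebraic class $\mathcal G$ and a measure $\mu$ such that, for all $0<\varepsilon\le c$,*
$$N_{[\,]}(\varepsilon,\mathcal G,\mu)\ge \big(c\sqrt W\,s\Delta/\varepsilon\big)^W .$$

The proof is in Appx. A.3. For one round and small $\varepsilon$, the worst-case bracketing entropy is thus $\Theta(W\log(Ws\Delta/\varepsilon))$. The term $W\log W$ is needed even for halfspaces, although it does not appear in their covering numbers.

### 3.3 Some Natural Classes

**Corollary 4.** *The following hold for every $\mu$ and every $0<\varepsilon\le1/2$.*

*(i) A ReLU architecture with $W$ weights and biases, $L$ layers and a thresholded output has bracketing entropy $O(WL\log(W/\varepsilon))$. For $\varepsilon=1/2$ and $C\le L\le W^{0.99}$, this order is attained by some architecture and measure.*

*(ii) A class computed from $x$ and $W$ real parameters by at most $T$ arithmetic operations and sign tests has bracketing entropy $O(W(T+\log(W/\varepsilon)))$.*

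*Proof.* (i) Given $x$ and the activation pattern of the earlier layers, each pre-activation is a polynomial of degree at most $L$ in $\theta$. So the class is $(W,W,L,L)$-algebraic, with $L\le W$. Conversely, for $W>CL>C^2$ there are such networks of VC dimension $D\ge cWL\log(W/L)$ [BHLM19]. Under the uniform measure on a shattered set, a bracket of size $1/2$ contains at most $2^{D/2}$ of the $2^D$ labellings.

(ii) For fixed $x$, the computation tree has at most $3^T$ tests. Each concerns a rational function whose numerator and denominator have degree at most $2^T$. So the class is $(W,3^T,2^{T+1},1)$-algebraic. ∎

Theorem 1 also gives the strong Erdős–Hajnal property of semialgebraic relations [APPRS05] with singly exponential constants. Take $L=1$, $\varepsilon=1/2$, and finite sets of parameters and inputs. Then $g_\theta(x)$ is constant on a product set containing a $(2Ws\Delta)^{-O(W)}$ fraction of the parameters and at least a quarter of the inputs.

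## 4 Budget Learnability

### 4.1 Local Classes that Depend on the Measure

A small family of brackets can be thinned to a class of much smaller VC dimension, at an exponential cost in coverage.

**Theorem 5.** *(i) Suppose $2\le|\mathcal X|\le2^n$ and $N_{[\,]}(1/2,\mathcal G,\mu)\le2^D$. For every integer $d\ge18+2\log_2n$ there is a class $\mathcal H$, closed under complements and containing the constants, with $\mathrm{vc}(\mathcal H)\le d$ and*
$$\mathsf B(\mathcal G\times\{\mu\},\mathcal H)\le1-2^{-3D/d-10}.$$

*(ii) Let $\mathcal G$ be the halfspaces through the origin of $\mathbb R^W$. There is a measure $\mu$, uniform on at most $2^{CW}$ points, such that for all $d\ge1$ and all $\mathcal H$ with $\mathrm{vc}(\mathcal H)\le d$,*
$$\mathsf B(\mathcal G\times\{\mu\},\mathcal H)\ge1-C2^{-cW/d}.$$

The proof is in Appx. A.4. By Theorem 1, part (i) applies to ReLU networks with $D=O(WL\log 2W)$ and to halfspaces with $D=O(W\log 2W)$. For halfspaces the two exponents therefore agree up to a logarithmic factor.

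### 4.2 Lower Bounds for Varying Measures

A class of VC dimension $D$ on $N$ points is *maximum* if it has $\sum_{i\le D}\binom Ni$ members. In [GAS20], where these classes are called maximal, it is asked whether they can be budget learned by subclasses of dimension $d$ with budget $1-cd/D$. They cannot, even if the local class need not be a subclass.

**Theorem 6.** *(i) For every $D\ge2$ and $\gamma\in(0,1)$ there is a maximum class $\mathcal G$ of VC dimension $D$ such that every $\mathcal H$ with $\mathrm{vc}(\mathcal H)\le D-1$ has $\mathsf B(\mathcal G\times\mathcal M,\mathcal H)\ge1-\gamma$.*

*(ii) For any classes with $\mathrm{vc}(\mathcal G)=D$ and $1\le\mathrm{vc}(\mathcal H)=d\le D$,*
$$\mathsf B(\mathcal G\times\mathcal M,\mathcal H)\ge1-\frac{2d}D\log_2\frac{eD}d .$$

The proof is in Appx. A.5. The classes in (i) are traces of halfspaces in $\mathbb R^D$, so halfspaces are not budget learnable by any class of VC dimension below $D$. Part (ii) improves the bound $1-\sqrt{3(d/D)\log(eD/d)}$ of [GAS20], and matches their examples of budget about $1-d/D$ up to the logarithm.

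## 5 Directions for Future Work

*Transcendental activations.* Our proof needs each test to vanish on an algebraic hypersurface. Do sigmoid or softmax networks have uniform bracketing entropy polynomial in their size?

*Computation.* Our brackets have short names, but the codebook is exponentially large. Can comparable brackets be evaluated in polynomial time?

*The exact base.* The bases in Theorems 1 and 3 differ by a factor of order $\sqrt W\log u$. We do not know which is closer to the truth.

## Appendix A: Proofs Omitted from the Main Text

We use the following published results.

- **(F1)** [War68] For $k\ge W$ polynomials of degree at most $a$ on $\mathbb R^W$, the set where none vanishes has at most $(Cak/W)^W$ connected components.
- **(F2)** [GJ95] Suppose a family of sets is indexed by $\mathbb R^w$, and the membership of each point is decided by one polynomial inequality of degree at most $a$ in the index. Then the family has VC dimension at most $Cw\log(2a)$.
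- **(F3)** [HW87] For a family of VC dimension at most $v$, where $v\ge1$, an i.i.d. sample of size $Cv$ meets every member of measure at least $1/4$, with probability at least $1/2$.
- **(F4)** [Hau95] For $d\ge1$ and $\eta\le1$, a class of VC dimension at most $d$ is covered by $(C/\eta)^d$ balls of radius $\eta$ in $L_1(\mu)$.

### A.1 Proof of Lemma 2

**Step 0: removing zeros.** Choose $\sigma>0$ smaller than every nonzero $|q(\theta)|$ with $q\in\operatorname{supp}\pi$ and $\theta\in\Theta$. Replace each $q$ by $q+\sigma$ and $q-\sigma$, giving each half of its mass. These do not vanish on $\Theta$, and their signs there determine the sign of $q$. So we may assume that no $q\in\operatorname{supp}\pi$ vanishes at a point of $\Theta$, provided we achieve crossing probability $\varepsilon/2$.

Put $J=\lceil8W/\varepsilon\rceil$ and $a=J\Delta-W$, so that $\Delta\le a\le9u$. Let $V$ and $V'$ be the spaces of polynomials on $\mathbb R^W$ of degree at most $a$ and at most $a-\Delta$. For $q$ of degree at most $\Delta$, define
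$$A(q)=\{\lambda\in V^*:\lambda(qp)=0\text{ for all }p\in V'\}.$$
Let $e_\theta\in V^*$ denote evaluation at $\theta$. Then $e_\theta\neq0$, and
$$q(\theta)=0\implies e_\theta\in A(q).\tag{1}$$

**Step 1: a perturbation.** Call a tuple $(q_1,\dots,q_J)$ of polynomials of degree at most $\Delta$ *spread* if the following linear map is onto:
$$V^W\times(V')^J\to V^J,\qquad(f,p)\mapsto\Big(\sum_{i=1}^Wj^{\,i-1}f_i+q_jp_j\Big)_{j=1}^J.\tag{2}$$

We first construct one spread tuple. Take affine functions $\ell_1,\dots,\ell_{J\Delta}$ in general position. For each $W$-element set $S$ of indices, the functions indexed by $S$ have a unique common zero $z_S$, and no other $\ell_i$ vanishes there. The polynomial $\Lambda_S=\prod_{i\notin S}\ell_i$ has degree $a$. It is nonzero at $z_S$ and zero at every other $z_{S'}$. There are $\binom{a+W}W=\dim V$ sets $S$. Hence the $\Lambda_S$ form a basis of $V$, and an element of $V$ can be given arbitrary values at the points $z_S$.

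Split the indices into blocks $I_1,\dots,I_J$ of size $\Delta$, and let $r_j=\prod_{i\in I_j}\ell_i$. We claim that $(r_1,\dots,r_J)$ is spread.

Fix a target $(t_1,\dots,t_J)\in V^J$. Each $S$ meets at most $W$ blocks. By univariate interpolation in $j$, we can choose the values $f_i(z_S)$ so that
$$\sum_{i=1}^Wj^{\,i-1}f_i(z_S)=t_j(z_S)\qquad\text{whenever }S\cap I_j\ne\emptyset .$$
Then $t_j-\sum_ij^{\,i-1}f_i$ is a combination of those $\Lambda_S$ with $S\cap I_j=\emptyset$. Each of these lies in $r_jV'$, which proves the claim.

Now fix any $q$ of degree at most $\Delta$. For the tuple $(r_j+\tau q)_j$, some maximal minor of (2) is a polynomial in $\tau$ that is nonzero at $\tau=0$. So this tuple is spread for all but finitely many $\tau$. Multiplying a tuple by a nonzero scalar does not change the image of (2). Therefore
$$q_j:=q+\eta r_j\qquad(j=1,\dots,J)$$
is spread for all sufficiently small $\eta>0$.

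Fix $\eta$ so that this holds for every $q\in\operatorname{supp}\pi$, and so that each $q_j$ has the same signs as $q$ on $\Theta$.

**Step 2: a rescaling.** We find an inner product on $V^*$ such that
$$\mathbb E_{q,j}\|P_{A(q_j)}v\|^2\le\frac{2W}J\qquad\text{for every unit vector }v.\tag{3}$$
Here $q\sim\pi$, the index $j$ is uniform, and $P_A$ is the orthogonal projection onto $A$.

Fix a reference inner product on $V^*$, and identify other inner products with positive definite operators $M$. Let $\det(M|A)$ be the determinant of the compression of $M$ to a subspace $A$. For $0\prec M\preceq I$, define
$$F(M)=\mathbb E_{q,j}\log\det(M|A(q_j))-\frac WJ\log\det M .$$

We claim that $F$ is bounded below. Fix $q$, and consider
$$T:\bigoplus_jA(q_j)\to(V^*)^W,\qquad(\lambda_j)_j\mapsto\Big(\sum_jj^{\,i-1}\lambda_j\Big)_{i=1}^W .$$
An element of $\ker T$ annihilates the image of (2), so $T$ is injective. By Cauchy–Schwarz, $\|T\lambda\|^2_{M^{\oplus W}}\le\kappa\sum_j\|\lambda_j\|_M^2$, with $\kappa$ independent of $M$. Let $m$ be the dimension of the domain of $T$. Taking determinants gives
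$$\kappa^m\prod_j\det(M|A(q_j))\ \ge\ \det(T^*T)\,\det(M^{\oplus W}|\operatorname{im}T)\ \ge\ \det(T^*T)\,(\det M)^W .$$
The last step uses Fischer's inequality $\det B\le\det(B|E)\det(B|E^\perp)$ for positive definite $B$, together with $M\preceq I$. Now take logarithms, divide by $J$, and average over the finitely many $q$. This proves the claim.

Choose $M$ with $F(M)\le\inf F+(1-\log2)W/J$, where logarithms are natural. From now on, lengths, angles and projections refer to $M$. For a unit vector $v$, let $M'$ be the inner product with
$$\|\lambda\|_{M'}^2=\|\lambda\|^2-\tfrac12\langle\lambda,v\rangle^2.$$
Then $0\prec M'\preceq I$. Also $\det(M'|A)=(1-\frac12\|P_Av\|^2)\det(M|A)$ for every subspace $A$, including $V^*$ itself. Hence
$$-(1-\log2)\frac WJ\le F(M')-F(M)\le-\frac12\,\mathbb E_{q,j}\|P_{A(q_j)}v\|^2+\frac WJ\log2 ,$$
which is (3).

**Step 3: the partition.** A standard Gaussian vector $\xi\in V^*$ defines a random polynomial $f(\theta)=\langle\xi,e_\theta\rangle$ of degree at most $a$. If $e_\theta$ and $e_{\theta'}$ make an angle of at least $45^\circ$, then
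$$\Pr[f(\theta)f(\theta')<0]\ge1/4.$$

By (F2), the sets $\{f\in V:f(\theta)f(\theta')<0\}$, indexed by $(\theta,\theta')\in\mathbb R^{2W}$, have VC dimension $O(W\log 2a)$. By (F3), there are $f_1,\dots,f_k\in V$, with $W\le k\le CW\log 2a$, such that every pair at angle at least $45^\circ$ receives opposite signs from some $f_i$. We may also assume that no $f_i$ vanishes at a point of $\Theta$, since this holds almost surely.

Partition $\Theta$ by the connected components of $\{f_1\cdots f_k\ne0\}$. By (F1) there are at most $(Cu\log u)^W$ components.

Fix a component $\Omega$ and a point $\theta_0\in\Omega$, and let $v=e_{\theta_0}/\|e_{\theta_0}\|$. Every $e_\theta$ with $\theta\in\Omega$ makes an angle of less than $45^\circ$ with $v$.

Suppose that $q$ crosses $\Omega\cap\Theta$. Then every $q_j$ takes both signs on the connected set $\Omega$, and so vanishes somewhere in $\Omega$. By (1), $\|P_{A(q_j)}v\|^2>1/2$ for every $j$. By (3) and Markov's inequality, such $q$ have total mass at most $4W/J\le\varepsilon/2$. ∎

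### A.2 Proof of Theorem 1

Let $K=\lfloor(Cu\log u)^W\rfloor$, and first fix a finite $\Theta\subset\mathbb R^W$. We show by induction on $t$ that $\Theta$ splits into at most $K^t$ parts with the following property. For each part, outside a set of inputs of measure at most $t\varepsilon/L$, the outcomes of the first $t$ rounds are the same for all $\theta$ in the part.

The case $t=0$ is trivial. Let $\Theta'$ be a part at stage $t$. For a non-exceptional $x$, the polynomials $q_{x,1},\dots,q_{x,s}$ of the next round are common to all $\theta\in\Theta'$. For an exceptional $x$, set them to $0$.

Draw $x\sim\mu$ and a uniform index $i$. The sign vector of $q_{x,i}$ on $\Theta'$ takes finitely many values. Choosing one polynomial for each value gives a finitely supported $\pi$ with the same crossing probabilities. Lemma 2, applied with $\varepsilon/(sL)$, splits $\Theta'$ into at most $K$ parts. For each of them, the inputs $x$ for which some $q_{x,i}$ crosses it have measure at most $\varepsilon/L$. This completes the induction.

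Call a finite set of parameters *tight* if its classifiers all agree outside a set of measure at most $\varepsilon$. We have shown that every finite $\Theta$ can be coloured with $K^L$ colours so that all colour classes are tight. Subsets of tight sets are tight. By compactness of $\{1,\dots,K^L\}^{\mathbb R^W}$, there is a colouring of all of $\mathbb R^W$ in which every finite monochromatic set is tight.

For each nonempty colour class, let $h^-$ and $h^+$ be the essential infimum and essential supremum of its classifiers. Then $[h^-,h^+]$ contains all of these classifiers. Both endpoints are attained along a countable subfamily, so continuity of measure gives $\mu(h^-\ne h^+)\le\varepsilon$. ∎

### A.3 Proof of Theorem 3

Put $m=s\Delta$. Let $x=(z,b_1,\dots,b_m)$ be standard Gaussian in $\mathbb R^{W+m}$, and let
$$g_\theta(x)=\mathbb 1\Big\{\prod_{i=1}^m(\langle\theta,z\rangle-b_i)>0\Big\}.$$
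Grouping the factors shows that this class is $(W,s,\Delta,1)$-algebraic.

Fix a bracket of size at most $\varepsilon$. Let $A$ be the set of $\theta$ in the unit ball for which $g_\theta$ lies in the bracket, and suppose $\theta_0\in A$. Let $A'$ be a countable dense subset of $A$, and put
$$\omega(z)=\sup_{\theta\in A}|\langle\theta-\theta_0,z\rangle|.$$
The probability that some $\theta\in A'$ has $g_\theta(x)\ne g_{\theta_0}(x)$ is at most $\varepsilon$.

The event $E=\{|\langle\theta_0,z\rangle|\le2\}$ has probability at least $0.9$. Given $z\in E$, choose $\theta\in A'$ with $|\langle\theta-\theta_0,z\rangle|\ge\omega(z)/2$. The interval between $\langle\theta_0,z\rangle$ and $\langle\theta,z\rangle$ has Gaussian measure $p$, where $c\min(1,\omega(z))\le p\le0.98$. The two classifiers disagree if this interval contains an odd number of the $b_i$. That has probability
$$\tfrac12\big(1-(1-2p)^m\big)\ge c\min(1,m\omega(z)).$$
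Thus $\mathbb E[\mathbb 1_E\min(1,m\omega)]\le C\varepsilon$. For small $\varepsilon$, Markov's inequality gives $\rho=C\varepsilon/m$ such that $\{\omega\le\rho\}$ has Gaussian measure at least $1/2$. Its volume is therefore at least $\frac12(2\pi)^{W/2}\ge1$.

Let $Q$ be the closed convex hull of $\pm(A-\theta_0)$, so that $\{\omega\le\rho\}=\rho Q^\circ$. Let $v_W\le(2\pi e/W)^{W/2}$ be the volume of the unit ball. The Blaschke–Santaló inequality states that $\mathrm{Vol}(Q)\mathrm{Vol}(Q^\circ)\le v_W^2$ for symmetric convex bodies. Hence $\mathrm{Vol}(Q)\le\rho^Wv_W^2$, which also holds trivially if $Q$ has empty interior.

For a family of brackets covering $\mathcal G$, the sets $\theta_0+Q$ cover the unit ball. So the family has at least $1/(\rho^Wv_W)\ge(c\sqrt W\,m/\varepsilon)^W$ members. ∎

### A.4 Proof of Theorem 5

*Proof of (i).* Let $\rho=2^{-3D/d-4}$. If some point has mass at least $\rho/64$, let $\mathcal H$ consist of the constants, the indicator of that point, and its complement. This class has the required budget. So assume that every point has smaller mass.

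For the $i$th bracket, one of $\{h^-=1\}$ and $\{h^+=0\}$ has measure at least $1/4$. Call it $E_i$. Form $R_i$ by keeping each point of $E_i$ independently with probability $\rho$. By Chebyshev's inequality, $\mu(R_i)\ge\rho/8$ with probability at least $3/4$. Condition on this event, independently for each $i$. Then $\Pr[S\subset R_i]\le2\rho^{|S|}$ for every set $S$.

Let $\mathcal H$ consist of the constants, the indicators of the $R_i$, and their complements. Each $g\in\mathcal G$ lies in some $[\mathbb 1_{R_i},1]$ or $[0,1-\mathbb 1_{R_i}]$, so the budget is at most $1-\rho/8$.

Suppose $\mathcal H$ shatters a set $Y$ of size $d$. Since $d\ge18$, at least $2^{d-1}$ subsets of $Y$ have size in $[d/3,2d/3]$. Each $R_i$ accounts for at most two of them. So at least $m=2^{d-2}$ indices satisfy $|R_i\cap Y|\ge d/3$. A union bound over $Y$, the indices and the traces bounds the probability of this by
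$$2^{nd}\big(2^D\cdot2^d\cdot2\rho^{d/3}\big)^m\le2^{nd-m}<1 .$$
Hence some outcome has $\mathrm{vc}(\mathcal H)<d$. ∎

*Proof of (ii).* Choose $M=\lfloor2^{cW}\rfloor$ unit vectors with pairwise inner products at most $1/2$, and let $g_1,\dots,g_M$ be their halfspaces. Slepian's inequality says that Gaussian orthant probabilities increase with the correlations. When all correlations among $k$ variables equal $1/2$, the orthant probability is $1/(k+1)$. So any $k$ of the $g_i$, and likewise any $k$ of their complements, intersect in Gaussian measure at most $1/(k+1)$.

There are at most $2^{M+1}$ such intersections. By Hoeffding's inequality, some sample of $CM^3$ Gaussian points gives each $k$-fold intersection empirical measure at most $2/(k+1)$. Let $\mu$ be uniform on this sample.

Suppose the budget is $1-\gamma$ with $\gamma>0$. For each $i$, the best bracket has $\mu(h^-=1)\ge\gamma/2$ or $\mu(h^+=0)\ge\gamma/2$. By complementing all functions if necessary, we may assume that at least $M/2$ indices have some $h_i\in\mathcal H$ with $h_i\le g_i$ on the sample and $\mu(h_i=1)\ge\gamma/2$.

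Put $k=\lceil8/\gamma\rceil$ and $\eta=\gamma/(8k)$. If $k$ of these indices had their $h_i$ in one ball of radius $\eta$, the intersection of those $h_i$ would have measure at least
$$\gamma/2-2k\eta=\gamma/4>2/(k+1),$$
which is impossible. By (F4), $M/2\le k(C/\eta)^d\le(C/\gamma)^{2d+1}$. Hence $\gamma\le C2^{-cW/d}$. ∎

### A.5 Proof of Theorem 6

*Proof of (i).* We use a grid of the kind introduced by Elekes for incidence problems. Put $k=\lceil4/\gamma\rceil$ and $m=k^2$, and let $R$ be a large integer. Consider the points $(z,y)\in[m]^{D-1}\times[DmR]$. To each of the $R^D$ affine functions $\ell(z)$ with all coefficients in $[R]$, associate the classifier
$$g_\ell=\mathbb 1\{y\le\ell(z)+\tfrac12\}.$$

Move the points slightly into general position, without changing any $g_\ell$. We keep their old names. Let $\mathcal G$ consist of all labellings $\mathbb 1\{y\le\langle\alpha,z\rangle+\beta\}$ of the moved points, for real $(\alpha,\beta)$. Any $N$ points define $N$ hyperplanes in general position in the parameter space $\mathbb R^D$, and so receive exactly $\sum_{i\le D}\binom Ni$ labellings. Thus $\mathcal G$ is maximum of VC dimension $D$.

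Suppose $\mathsf B(\mathcal G\times\mathcal M,\mathcal H)<1-\gamma$. Let $\mu_\ell$ spread mass $1-\gamma/2$ uniformly over the points $(z,\ell(z))$, and the remaining mass uniformly over the whole domain. This measure has full support. A good bracket for $(g_\ell,\mu_\ell)$ therefore gives $h_\ell\in\mathcal H$ with $h_\ell\le g_\ell$ everywhere, such that
$$Z_\ell=\{z:h_\ell(z,\ell(z))=1\}$$
has density at least $\gamma/2$ in $[m]^{D-1}$.

Suppose $h_\ell=h_{\ell'}$ with $\ell\ne\ell'$. For $z\in Z_\ell\cap Z_{\ell'}$ we have both $\ell(z)\le\ell'(z)$ and $\ell'(z)\le\ell(z)$. Distinct affine functions agree on at most a $1/m$ fraction of the grid, so $Z_\ell\cap Z_{\ell'}$ has density at most $1/m$. If $k$ functions $\ell$ shared one $h_\ell$, the union of their sets $Z_\ell$ would have density at least
$$\frac{k\gamma}2-\frac{k^2}{2m}>1.$$
Hence $|\mathcal H|\ge R^D/k$.

If $\mathrm{vc}(\mathcal H)\le D-1$, the Sauer–Shelah lemma gives $|\mathcal H|\le(Dm^DR+1)^{D-1}$. This is a contradiction once $R$ is large in terms of $D$ and $\gamma$. ∎

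*Proof of (ii).* Let $\mu$ be uniform on a set of $D$ points shattered by $\mathcal G$, and suppose the budget under $\mu$ is $1-\gamma$. On this set, $\mathcal H$ generates at most $(eD/d)^{2d}$ brackets. A bracket of size at most $1-\gamma$ contains at most $2^{(1-\gamma)D}$ labellings. All $2^D$ labellings must be covered, so $2^{\gamma D}\le(eD/d)^{2d}$. ∎
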